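# Optimal Per-Term Oracle Complexity for Composite Regularization, With or Without Proximal Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for composite regularization usually compute one proximal step for every regularizer in every iteration. We ask how often each term really has to be accessed, and whether proximal steps are needed at all. The objective is a smooth convex stochastic loss plus $K$ Lipschitz convex terms on Euclidean space. Each term has its own budget of at least one call, and provides either proximal steps or only subgradients. We determine the dimension-free minimax error up to universal constants, for all budgets and for both deterministic and randomized algorithms. In particular, an average of $K\ge2$ convex 1-Lipschitz functions with a minimizer in the unit ball can be minimized deterministically to small error $\epsilon$ with $O(K/\epsilon+1/\epsilon^2)$ subgradient calls, and this is optimal in high dimension. To our knowledge, the best previous bound was $O(K/\epsilon^2)$. Thus subgradients match the optimal deterministic proximal rate when $K\ge1/\epsilon$, and a fixed cyclic order matches random sampling when $K\le1/\epsilon$.

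## 1 Introduction

Many learning problems have the form

$$\min_{x\in\mathbb R^d}\ \phi(x)\equiv f(x)+\sum_{k=1}^K r_k(x),\tag{1}$$

where $f$ is a smooth expected loss and the $r_k$'s are nonsmooth. Each $r_k$ may be simple even though the proximal step of their sum is not. The usual remedies are smoothing [15], the alternating direction method of multipliers (ADMM) [3, 16] and the proximal average [20]. Zhong and Kwok [22] combined the last of these with accelerated stochastic gradients. Their bound assigns one error term to each part of the objective, and the term due to the regularizer decays faster than the term due to noise.

This suggests that the parts of (1) do not deserve equal attention. Yet these methods call all of them equally often, and they need a proximal step for every $r_k$. Two questions follow. Given a separate budget for each term, what is the smallest achievable error? And how much is lost when a term provides only subgradients?

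In this paper, we answer both questions for convex problems. Suppose that $f$ is $L$-smooth and receives $N_0$ gradient calls with noise level $\sigma$. Suppose that $r_k$ is $G_k$-Lipschitz and receives $N_k$ calls, and that a minimizer has norm at most $D$. Let $\mathcal S$ index the terms that provide only subgradients. We show that the dimension-free minimax error of deterministic algorithms is of order

$$\frac{LD^2}{N_0^2}+\frac{\sigma D}{\sqrt{N_0}}+D\Big(\sum_{k\in\mathcal S}\frac{G_k^2}{N_k}\Big)^{1/2}+D\sum_{k=1}^K\frac{G_k}{N_k}.\tag{2}$$

For randomized algorithms, the last sum is replaced by the Euclidean norm of the same numbers. The constants are universal, and there are no logarithmic factors. Two provisos apply (Theorem 3). The noise must not be so large that the trivial output $0$ is already optimal. Also, a Lipschitz constant that exceeds all the others combined is replaced by an explicit smaller value.

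The main algorithmic advance is the third term of (2). The errors caused by using subgradients add in squares, *without any randomization*. For $K$ terms with $G_k=G/K$, $T$ passes in any order give error

$$O\Big(\frac{GD}{T}+\frac{GD}{\sqrt{KT}}\Big),$$

whereas the classical cyclic subgradient bound is $O(GD/\sqrt T)$ [13]. The main advance in the lower bounds is the fourth term. No deterministic schedule can avoid the full sum, however unequal the budgets are.

Section 2 states the model and reviews earlier work. Section 3 presents the algorithm and its convergence rates, and Section 4 shows that the general convex rates are optimal. Section 5 concludes. All proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $a\asymp b$ means that $a/b$ lies between two positive universal constants. The proximal step is $\mathrm P^\tau_r(x)=\arg\min_y r(y)+\|y-x\|^2/(2\tau)$. The minimum value in this problem is the Moreau envelope $\mathrm M_r^\tau(x)$.

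## 2 Background and Related Work

### 2.1 Problem Formulation

We study (1) under the following assumptions.

**A1** $f$ is convex and has an $L$-Lipschitz gradient. A call at $x$ returns an estimate $\hat g$ that, conditionally on the past, has mean $\nabla f(x)$ and satisfies $\mathbb E\|\hat g-\nabla f(x)\|^2\le\sigma^2$.

**A2** Each $r_k$ is convex and $G_k$-Lipschitz, with $G_1\ge\dots\ge G_K>0$. We write $G=\sum_kG_k$. The indices are split into sets $\mathcal S$ and $\mathcal P$. For $k\in\mathcal S$, a call at $x$ returns $r_k(x)$ and a subgradient. For $k\in\mathcal P$, it also returns $\mathrm P^\tau_{r_k}(x)$ for a chosen $\tau>0$.

**A3** $\phi$ has a minimizer $x^*$ with $\|x^*\|\le D$.

The following terms fit this model.

- The groups of an overlapping group lasso and the edges of a graph-guided fused lasso. In the notation of [22], the weights are absorbed into the terms, so $G_k=w_kL_{r_k}$.
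- The $\ell_1$ and nuclear norms in sparse and low-rank estimation, whose proximal steps have very different costs.
- The individual nonsmooth losses of a training set. An expected nonsmooth loss is also covered: our upper bounds hold when a subgradient of $r_k$ is replaced by an unbiased estimate with second moment at most $G_k^2$.

A *budget* is a list of positive integers $N_0,\dots,N_K$. A *deterministic* algorithm uses no randomness of its own, and calls term $k$ at most $N_k$ times, where term $0$ is $f$. A *randomized* algorithm calls it at most $N_k$ times in expectation. Algorithms know the parameters above, and are otherwise unrestricted.

Let $\mathcal E_{\rm det}$ and $\mathcal E_{\rm rand}$ be the smallest worst-case values of $\mathbb E\phi(\hat x)-\phi(x^*)$ in these two classes, where $\hat x$ is the output and we take the supremum over $d$. We abbreviate

$$V=\sum_{k\in\mathcal S}\frac{G_k^2}{N_k}.$$

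### 2.2 Accelerated Gradient and Sliding Methods

When the proximal step of the whole regularizer is available, Lan's method [9] attains the first two terms of (2). Gradient sliding [10] gives a smooth term and a nonsmooth term separate budgets. Related methods separate subgradient calls from projections [18] or from communication rounds [11].

Zhang and Jaillet [21] update different dual blocks of a primal-dual method at different rates, keeping one proximal center for each time scale. We use this device. When $\mathcal S$ is empty, our deterministic upper bound is close in spirit to theirs.

### 2.3 Incremental Subgradient Methods

Let $f=0$ and $G_k=G/K$. Sampling terms at random needs $O(G^2D^2/\epsilon^2)$ subgradient calls to reach error $\epsilon$. The bound for a cyclic order is $K$ times larger [13]. Random shuffling narrows this gap [8, 12], but we are not aware of an earlier deterministic method that does so in the dimension-free setting.

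### 2.4 Proximal Average and Proximal Splitting

For general convex problems, the bound of [22] contains

$$\frac{4\bar L^2}{bT^{3/2}}+\frac{3bD^2}{\sqrt T},$$

where $T$ is the number of iterations, $b$ is a tuning parameter and $\bar L\ge G$. For every $b$, this is at least $GD/T$.

Woodworth and Srebro [19] studied $K$ terms with equal constants and a single total budget. They showed that deterministic algorithms need $\Theta(KGD/\epsilon)$ proximal calls, and that randomization can replace $K$ by $\sqrt K$. Their results leave open the deterministic complexity with subgradients only, and they do not treat separate budgets.

The proximal update in our randomized variant is a modification of Point-SAGA [5], and is related to stochastic primal-dual methods with nonuniform sampling [1, 4].

## 3 Accelerated Stochastic Gradient with a Relayed Iterate

### 3.1 Proposed Algorithm

The procedure, called R-ASGD, is shown in Figure 1. It runs on a virtual time interval $[0,1]$, which each term divides into its own *blocks*. The blocks of $f$ end at the times $j^2/N_0^2$. Those of $r_k$ end at the times $j/N_k$. Every term is called once per block, and $\ell_k$ denotes the length of its current block. All the endpoints together divide $[0,1]$ into *ticks*.

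Between calls, term $k$ is represented by the quadratic

$$q_k(x)=\langle u_k,x\rangle+\frac{\lambda_k}{2\ell_k}\|x-c_k\|^2 .$$

The algorithm produces a piecewise constant path $z(t)$, and we write $Z(t)=\int_0^tz(s)\,ds$. A single vector $w$ is relayed from each step to the next.

---

**Figure 1: R-ASGD.**

**Input:** $\rho,\lambda_0,\dots,\lambda_K\ge0$. **Initialize:** $w=0$, and $u_k=c_k=0$ for all $k$.

**For** each tick $(t,t+\gamma]$ in turn:

1. If a block of $f$ starts at $t$, set $u_0$ to a stochastic gradient at $(Z(t)+\ell_0c_0)/(t+\ell_0)$.
2. Set $w\leftarrow\arg\min_x\ \gamma\sum_{k=0}^Kq_k(x)+\frac\rho2\|x-w\|^2$, and let $z(\cdot)=w$ on this tick.
3. For each $k\ge1$ whose block ends at $t+\gamma$, in any order:
   - Let $m$ be the mean of $z(\cdot)$ over that block.
   - Let $\hat r=r_k$ if $k\in\mathcal P$. Otherwise, let $\hat r=\langle g,\cdot\rangle$ with $g\in\partial r_k(w)$.
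   - Set $w\leftarrow\arg\min_x\ \ell_k\big(\hat r(x)-\langle u_k,x\rangle\big)+\frac{\lambda_k}2\|x-c_k\|^2+\frac\rho2\|x-w\|^2$.
   - Set $u_k\leftarrow u_k+\lambda_kN_k^2\ell_k(m-w)$ and $c_k\leftarrow(m+w)/2$.
4. If a block of $f$ ends at $t+\gamma$, set $c_0$ to the mean of $z(\cdot)$ over that block.

**Output:** $\bar z=Z(1)$.

---

The *sampled variant* adds the multiples of $1/\sum_{k\ge1}N_k$ to the tick endpoints, and sets $\lambda_k=0$ for $k\ge1$. In place of Step 3, it picks at most one term, choosing $k$ with probability $\gamma N_k$. Writing $z$ for the result of Step 2, it then proceeds as follows.

- If $k\in\mathcal S$, it sets $w\leftarrow z-g/(\rho N_k)$, where $g\in\partial r_k(z)$.
- If $k\in\mathcal P$, it computes $y=\mathrm P^{\tau}_{r_k}(z+\tau u_k)$ with $\tau=2/(\rho N_k)$. It sets $w\leftarrow(z+y)/2$ and $u_k\leftarrow u_k+(z-y)/\tau$.

### 3.2 Discussion

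Suppose that $N_k=T$ for all $k\ge1$. For a subgradient term, the minimization in Step 3 is simply

$$w\leftarrow\frac{\rho w+\lambda_kc_k-(g-u_k)/T}{\rho+\lambda_k}.$$

This is a cyclic subgradient step with a multiplier and a damping term. Its two ingredients remove two different losses.

The plain cyclic method evaluates different terms at different points, and pays for this discrepancy in every pass. Here the multipliers force the *time averages* of these points to agree, at a cost of $O(GD/T)$.

Linearized ADMM also has multipliers, but it linearizes each term at its own copy of the variable. Each of the $K$ copies must then travel the distance $D$. Here all terms are linearized at the relayed vector $w$, so this distance is paid for once. That is why the linearization errors add in squares.

The sum of the $q_k$'s is an isotropic quadratic and can be updated incrementally. Hence each tick and each call requires $O(d)$ arithmetic outside the oracle. As in consensus ADMM, the memory is $O(Kd)$.

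### 3.3 Convergence Analysis

#### 3.3.1 General Convex Problems

**Theorem 1** *Assume A1–A3, and let $\lambda_0=4L/N_0^2+\sigma/(D\sqrt{N_0})$. Then*

$$\mathbb E\phi(\bar z)-\phi(x^*)\le\frac{2LD^2}{N_0^2}+\frac{7\sigma D}{6\sqrt{N_0}}+\Psi D\tag{3}$$

*in each of the following cases.*

*(a) For R-ASGD with $\lambda_k=G_k/(N_kD)$ for $k\ge1$ and $\rho=2\sqrt V/D$,*

$$\Psi=2\sqrt V+\frac32\sum_{k=1}^K\frac{G_k}{N_k}.$$

*(b) For the sampled variant with $\rho=\Psi/D$,*

$$\Psi=\sqrt6\,\Big(V+\sum_{k\in\mathcal P}\frac{G_k^2}{N_k^2}\Big)^{1/2}.$$

Take $G_k=G/K$ and $N_k=T$, and suppose that no proximal steps are available. Part (a) gives

$$\Psi=\frac{3G}{2T}+\frac{2G}{\sqrt{KT}}.$$

For $T\le K$, this has the same order as the proximal average. For $T\ge K$, it has the same order as $KT$ randomly sampled subgradients. The order of the terms may change arbitrarily between passes. Moreover, if $N_0=T$, the extra cost of using subgradients is absorbed by the noise term as soon as $\sigma\ge G/\sqrt K$.

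Unequal budgets help when the constants differ. With proximal calls, choosing $N_k\propto\sqrt{G_k}$ in (a) gives $\Psi D\le\epsilon$ after

$$O\Big(K+\Big(\sum_k\sqrt{G_k}\Big)^2\frac D\epsilon\Big)$$

calls in total, compared with $O(K+KGD/\epsilon)$ for equal budgets.

#### 3.3.2 Strongly Convex Problems

Restarting in the manner of [6] gives faster rates under strong convexity.

**Theorem 2** *Assume A1 and A2, and let $f$ be $\mu$-strongly convex with $\mu>0$. Let $\Delta\ge\phi(0)-\phi(x^*)$ be known, let $0<\epsilon<\Delta$, and put $S=\lceil\log_4(\Delta/\epsilon)\rceil$. Suppose that $N_1,\dots,N_K$ satisfy $\Psi\le\sqrt{\mu\epsilon}/6$ for either variant in Theorem 1. Then $S$ runs of that variant reach expected error $\epsilon$. They use at most $2N_k+S$ calls to each $r_k$ (in expectation for the sampled variant), and*

$$O\Big(S\sqrt{L/\mu}+\frac{\sigma^2}{\mu\epsilon}\Big)$$

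*calls to $f$.*

For $G_k=G/K$ and subgradients only, the deterministic variant therefore makes

$$O\Big(KS+\frac{KG}{\sqrt{\mu\epsilon}}+\frac{G^2}{\mu\epsilon}\Big)$$

calls to the $r_k$'s. We do not claim a matching lower bound for Theorem 2.

## 4 Lower Bounds

### 4.1 Separate Budgets

A single proximal term can be much larger than the others without making the problem harder. To account for this, define

$$\tilde G_1=\min\Big\{G_1,\ G-G_1+\frac{LD}{N_1}\Big\},\qquad\tilde G_k=G_k\quad(k\ge2).$$

**Theorem 3** *Assume A1–A3 with $L>0$ and $\sigma\le\sqrt{N_0}\,(LD+G)$. For every $K\ge1$, every split $\mathcal S,\mathcal P$ and every budget,*

$$\mathcal E_{\rm det}\asymp\frac{LD^2}{N_0^2}+\frac{\sigma D}{\sqrt{N_0}}+D\sqrt V+D\sum_{k=1}^K\frac{\tilde G_k}{N_k},$$

$$\mathcal E_{\rm rand}\asymp\frac{LD^2}{N_0^2}+\frac{\sigma D}{\sqrt{N_0}}+D\sqrt V+D\Big(\sum_{k=1}^K\frac{\tilde G_k^2}{N_k^2}\Big)^{1/2}.$$

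The condition on $\sigma$ excludes only a trivial regime, because the output $0$ always has error at most $LD^2/2+2GD$.

Theorem 3 separates the value of proximal steps from the value of randomness. Giving term $k$ a proximal oracle removes it from $V$ and changes nothing else. Randomization replaces an $\ell_1$ norm by an $\ell_2$ norm and changes nothing else. In particular, when $\sigma=0$ and $\tilde G_1=G_1$, no deterministic algorithm with $T$ calls per term can improve on the order $GD/T$.

### 4.2 A Single Total Budget

The same constructions apply when an algorithm distributes its calls adaptively.

**Corollary 1** *Let $f=0$, $K\ge2$ and $G_k=G/K$, and suppose that only values and subgradients are available. There is a universal $c>0$ such that, for $\epsilon\le cGD$, the dimension-free number of calls that deterministic algorithms need to reach error $\epsilon$ is*

$$\Theta\Big(\frac{KGD}{\epsilon}+\frac{G^2D^2}{\epsilon^2}\Big).$$

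Lower bounds of each of these two orders were known [19, 14]. Corollary 1 shows that a single algorithm meets both.

## 5 Conclusion

We determined the dimension-free minimax error for a smooth convex stochastic loss plus Lipschitz convex terms, when each term has its own oracle and budget. The optimal method combines multipliers with one relayed iterate. For equal Lipschitz constants, it shows that deterministic algorithms gain only a constant factor from proximal steps when there are at least as many terms as passes. When there are at least as many passes as terms, subgradient methods gain only a constant factor from random sampling. These are worst-case statements in high dimension, and we have not evaluated the method empirically.

## References

[1] A. Alacaoglu, O. Fercoq, and V. Cevher. On the convergence of stochastic primal-dual hybrid gradient. *SIAM Journal on Optimization*, 32(2), 2022.

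[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems*, 2015.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1), 2011.

[4] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM Journal on Optimization*, 28(4), 2018.

[5] A. Defazio. A simple practical accelerated method for finite sums. In *Advances in Neural Information Processing Systems*, 2016.

[6] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM Journal on Optimization*, 23(4), 2013.

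[7] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1), 2015.

[8] T. Koren, R. Livni, Y. Mansour, and U. Sherman. Benign underfitting of stochastic gradient descent. In *Advances in Neural Information Processing Systems*, 2022.

[9] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

[10] G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 159, 2016.

[11] G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Mathematical Programming*, 180, 2020.

[12] Z. Liu and Z. Zhou. Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. In *International Conference on Machine Learning*, 2025.

[13] A. Nedić and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization*, 12(1), 2001.

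[14] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1), 2005.

[16] H. Ouyang, N. He, L. Tran, and A. Gray. Stochastic alternating direction method of multipliers. In *International Conference on Machine Learning*, 2013.

[17] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[18] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. In *Advances in Neural Information Processing Systems*, 2020.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.

[20] Y. Yu. Better approximation and faster algorithm using the proximal average. In *Advances in Neural Information Processing Systems*, 2013.

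[21] J. Zhang and P. Jaillet. Multi-timescale gradient sliding for distributed optimization. Preprint, 2025.

[22] L. W. Zhong and J. T. Kwok. Accelerated stochastic gradient method for composite regularization. In *International Conference on Artificial Intelligence and Statistics*, 2014.

## A Proofs of the Upper Bounds

Throughout this appendix, $x=x^*$. If a step changes $w$ to $w^+$, define its *decrease* as

$$\frac\rho2\big(\|w-x\|^2-\|w^+-x\|^2\big)=\langle\rho(w-w^+),w^+-x\rangle+\frac\rho2\|w^+-w\|^2.\tag{4}$$

Let $\mathcal W_k$ be $\int_0^1\langle\nabla q_k(z(t)),z(t)-x\rangle\,dt$, plus the decreases of all calls to $r_k$ when $k\ge1$. In Step 2, optimality gives $\rho(w-w^+)=\gamma\sum_k\nabla q_k(w^+)$. The decreases of all steps telescope, so

$$\sum_{k=0}^K\mathcal W_k\le\frac\rho2\|x\|^2.\tag{5}$$

Suppose that $q_k$ is fixed on a block $I$ of length $\ell$, on which the path has mean $m$. Jensen's inequality gives

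$$\int_I\langle\nabla q_k(z),z-x\rangle\,dt\ge\ell\langle u_k,m-x\rangle+\lambda_k\langle m-c_k,m-x\rangle.\tag{6}$$

We bound the error of each term by its $\mathcal W_k$, and then apply (5).

### A.1 The Smooth Loss

The following adapts the analysis of [9].

**Lemma 1** *Let $n=N_0$, $\nu=\sigma/(D\sqrt n)$ and $\lambda_0=4L/n^2+\nu$. For any path $z(\cdot)$ that does not depend on future gradient noise,*

$$\mathbb E[f(\bar z)-f(x)]\le\mathbb E\mathcal W_0+\frac{\lambda_0}2\|x\|^2+\frac{2\sigma D}{3\sqrt n}.$$

*Proof.* Block $j$ has length $\ell_j=(2j-1)/n^2$ and ends at $A_j=j^2/n^2$. Let $m_j$ be the mean of the path on this block, with $m_0=0$. Put $\delta_j=m_j-m_{j-1}$ and $\bar x_j=Z(A_j)/A_j$.

The query point $x_j$ satisfies $\bar x_j-x_j=\ell_j\delta_j/A_j$, and $\ell_j^2/A_j\le4/n^2$. Smoothness at $x_j$, followed by convexity, gives

$$A_j[f(\bar x_j)-f(x)]\le A_{j-1}[f(\bar x_{j-1})-f(x)]+\ell_j\langle\nabla f(x_j),m_j-x\rangle+\frac{2L}{n^2}\|\delta_j\|^2.$$

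By (6), block $j$ contributes at least

$$\ell_j\langle\hat g_j,m_j-x\rangle+\frac{\lambda_0}2\big(\|m_j-x\|^2-\|m_{j-1}-x\|^2+\|\delta_j\|^2\big)$$

to $\mathcal W_0$.

Let $e_j=\nabla f(x_j)-\hat g_j$. Since $m_{j-1}$ is determined before $e_j$, for $\sigma>0$ we have

$$\mathbb E\,\ell_j\langle e_j,m_j-x\rangle=\mathbb E\,\ell_j\langle e_j,\delta_j\rangle\le\frac{\ell_j^2\sigma^2}{2\nu}+\frac\nu2\mathbb E\|\delta_j\|^2.$$

For $\sigma=0$, this term is absent. Sum over $j$. The multiples of $\|\delta_j\|^2$ cancel, and $\sum_j\ell_j^2\le4/(3n)$. ∎

### A.2 Terms Called on a Fixed Schedule

We allow unequal blocks, for use in Section A.5.

**Lemma 2** *Suppose that term $k$ is handled by Step 3, with $\lambda_k=\lambda>0$, with $N$ in place of $N_k$, and with blocks of lengths $\ell_j\le1/N$. Let call $j$ change $w_j$ to $y_j$, and let $g_j\in\partial\hat r(y_j)$ be the subgradient in its optimality condition. Put $\bar y=\sum_j\ell_jy_j$. Then, for every $H\ge0$,*

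$$\sum_j\Big(\ell_j\langle g_j,y_j-x\rangle+\frac\rho2\|y_j-w_j\|^2\Big)+H\|\bar z-\bar y\|\le\mathcal W_k+\lambda\|x\|^2+\frac{H^2}{2\lambda N^2}.$$

*Proof.* Let $u^j,c^j$ be the state after call $j$. Let $m_j$ be the block mean, and put $a_j=m_j-y_j$ and $s=\lambda N^2$. Optimality gives

$$\rho(w_j-y_j)=\ell_j(g_j-u^{j-1})+\lambda(y_j-c^{j-1}).$$

By (4) and (6), block $j$ and its call contribute to $\mathcal W_k$ at least the $j$th summand in the lemma, plus

$$\ell_j\langle u^{j-1},a_j\rangle+\lambda\big[\langle m_j-c^{j-1},m_j-x\rangle+\langle y_j-c^{j-1},y_j-x\rangle\big].\tag{7}$$

Since $m_j=c^j+a_j/2$ and $y_j=c^j-a_j/2$, the bracket equals

$$2\langle c^j-c^{j-1},c^j-x\rangle+\tfrac12\|a_j\|^2\ \ge\ \|c^j-x\|^2-\|c^{j-1}-x\|^2+\tfrac12\|a_j\|^2.$$

Since $u^j=u^{j-1}+s\ell_ja_j$ and $s\ell_j^2\le\lambda$,

$$\ell_j\langle u^{j-1},a_j\rangle\ge\frac{\|u^j\|^2-\|u^{j-1}\|^2}{2s}-\frac\lambda2\|a_j\|^2.$$

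Thus (7) sums to at least $\|u\|^2/(2s)-\lambda\|x\|^2$, where $u$ is the final multiplier. Finally, $\bar z-\bar y=\sum_j\ell_ja_j=u/s$, so

$$H\|\bar z-\bar y\|\le\frac{\|u\|^2+H^2}{2s}.\qquad∎$$

For $k\in\mathcal P$, convexity gives $r_k(y_j)-r_k(x)\le\langle g_j,y_j-x\rangle$.

For $k\in\mathcal S$, the vector $g_j$ is a subgradient at $w_j$. Therefore

$$\ell_j[r_k(y_j)-r_k(x)]\le\ell_j\langle g_j,y_j-x\rangle+\ell_j(G_k+\|g_j\|)\|y_j-w_j\|,$$

and the last term is at most

$$\frac\rho2\|y_j-w_j\|^2+\frac{\ell_j^2(G_k+\|g_j\|)^2}{2\rho}.$$

For unbiased subgradient estimates, the first inequality holds in expectation. In both cases $\mathbb E(G_k+\|g_j\|)^2\le4G_k^2$.

Now $r_k(\bar z)\le\sum_j\ell_jr_k(y_j)+G_k\|\bar z-\bar y\|$. Lemma 2 with $H=G_k$ and $\ell_j=1/N_k$ yields

$$\mathbb E[r_k(\bar z)-r_k(x)]\le\mathbb E\mathcal W_k+\lambda_k\|x\|^2+\frac{G_k^2}{2\lambda_kN_k^2}+\mathbf 1_{k\in\mathcal S}\,\frac{2G_k^2}{\rho N_k}.\tag{8}$$

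### A.3 Sampled Terms

**Lemma 3** *In the sampled variant, $\mathbb E[r_k(\bar z)-r_k(x)]-\mathbb E\mathcal W_k$ is at most $G_k^2/(2\rho N_k)$ for $k\in\mathcal S$, and at most $3G_k^2/(\rho N_k^2)$ for $k\in\mathcal P$.*

*Proof.* We drop the index $k$. For a subgradient term, a tick contributes

$$\gamma\,\mathbb E\Big[\langle g,z-x\rangle-\frac{\|g\|^2}{2\rho N}\Big]$$

to $\mathbb E\mathcal W$. The claim follows by convexity.

For a proximal term, define the following at every tick, whether or not the term is called:

$$y=\mathrm P_r^\tau(z+\tau u),\qquad\delta=(z-y)/\tau,\qquad g=u+\delta\in\partial r(y).$$

A call moves $w$ to $z-\delta/(\rho N)$ and moves $u$ to $g$. The conditional expected contribution of the tick to $\mathcal W$ is therefore

$$\gamma\Big[\langle g,z-x\rangle-\frac\tau4\|\delta\|^2\Big]\ge\gamma\Big[r(y)-r(x)+\frac\tau2\big(\|g\|^2-\|u\|^2\big)+\frac\tau4\|\delta\|^2\Big].$$

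Here we used $\langle g,z-y\rangle=\frac\tau2(\|g\|^2-\|u\|^2+\|\delta\|^2)$.

With sums running over ticks, let $\bar y=\sum\gamma y$ and $Q=\mathbb E\sum\gamma N\|\delta\|^2$. Let $u_{\rm end}$ be the final multiplier. Since

$$\mathbb E\sum\gamma N(\|g\|^2-\|u\|^2)=\mathbb E\|u_{\rm end}\|^2,$$

we obtain

$$\mathbb E\mathcal W\ge\mathbb E[r(\bar y)-r(x)]+\frac\tau N\Big(\frac12\mathbb E\|u_{\rm end}\|^2+\frac Q4\Big).$$

Moreover, $\bar z-\bar y=\frac\tau N(u_{\rm end}-\mathcal M)$, where $\mathcal M=\sum(\mathbf 1_{\rm call}-\gamma N)\delta$. This is a sum of martingale differences, so $\mathbb E\|\mathcal M\|^2\le Q$. Hence

$$G_k\,\mathbb E\|\bar z-\bar y\|\le\frac\tau N\Big(\frac12\mathbb E\|u_{\rm end}\|^2+\frac Q4+\frac32G_k^2\Big).$$

Combine the last two bounds with $r(\bar z)\le r(\bar y)+G_k\|\bar z-\bar y\|$, and substitute $\tau=2/(\rho N)$. ∎

### A.4 Proofs of Theorems 1 and 2

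*Proof of Theorem 1.* Lemma 1 supplies the first two terms of (3). For (a), add (8) over $k$ and apply (5). The remaining error is at most

$$\frac{\rho D^2}2+\frac{2V}\rho+\frac32D\sum_k\frac{G_k}{N_k}=\Psi D.$$

If $\mathcal S$ is empty, then $\rho=0$ and the first two terms are absent. For (b), use Lemma 3 instead. The remaining error is at most $\rho D^2/2+\Psi^2/(2\rho)=\Psi D$. ∎

*Proof of Theorem 2.* The bounds above are affine in $\|x\|^2$. Hence Theorem 1 also holds when the origin is moved to a random starting point whose mean squared distance from $x^*$ is at most $D^2$.

For $s=1,\dots,S$, put $\epsilon_s=4^{S-s}\epsilon$. Run $s$ starts from the previous output, or from $0$ if $s=1$. By induction, this point has expected error at most $4\epsilon_s$. Strong convexity then permits $D^2=8\epsilon_s/\mu$.

Give $r_k$ the budget $\lceil2^{s-S}N_k\rceil$. This multiplies $\Psi$ by at most $2^{S-s}$, so the last term of (3) is at most $\epsilon_s/2$. Give $f$ the budget

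$$\Big\lceil8\sqrt{L/\mu}+\frac{175\sigma^2}{\mu\epsilon_s}\Big\rceil.$$

Each of the other two terms is then at most $\epsilon_s/4$, which completes the induction. Summing the budgets proves the claim. ∎

### A.5 A Dominant Proximal Term

Theorem 1 gives the upper bounds of Theorem 3 unless $1\in\mathcal P$ and $\tilde G_1<G_1$. Indeed, if $1\in\mathcal S$, then $G_1/N_1\le\sqrt V$. In the remaining case, we attach the loss to $r_1$ as follows.

Put $H=\tilde G_1\ge G-G_1$, $N=\lceil N_1/2\rceil$ and $n=\min\{N_0,N\}$. Give $f$ only $n$ blocks, with a mini-batch of $\lfloor N_0/n\rfloor$ calls in each. Let the blocks of $r_1$ end at all the times $j/N$ and $j^2/n^2$. There are at most $N+n-1\le N_1$ of them.

Remove $q_0$ from Step 2. In both variants, handle $r_1$ by Step 3, with

$$\hat r=r_1+q_0,\qquad\lambda_1=\frac H{ND},$$

and with $N$ in place of $N_1$. This still requires only one proximal call per block. In the sampled variant, it is done after any sampled call in the same tick. The other terms are unchanged, and $\rho$ is computed from them alone.

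Let $y(t)$ equal the result $y_j$ of the $j$th call to $r_1$ throughout its $j$th block. Use $y(\cdot)$ in place of $z(\cdot)$ in Steps 1 and 4, and output $\bar y$.

Now (5) holds without $\mathcal W_0$. Since $g_j-\nabla q_0(y_j)\in\partial r_1(y_j)$,

$$\sum_j\ell_j\langle g_j,y_j-x\rangle\ge r_1(\bar y)-r_1(x)+\int_0^1\langle\nabla q_0(y(t)),y(t)-x\rangle\,dt.$$

Lemma 1, applied to the path $y(\cdot)$, bounds the error of $f$ at $\bar y$ in terms of this integral. Also,

$$\sum_{k\ge2}r_k(\bar y)\le\sum_{k\ge2}r_k(\bar z)+H\|\bar z-\bar y\|.$$

By Lemma 2, the contributions of $f$ and $r_1$ to the final bound total at most

$$\frac{2LD^2}{n^2}+\frac{7\sqrt2\,\sigma D}{6\sqrt{N_0}}+\frac{3HD}{N_1}.$$

Finally, $LD^2/n^2\le LD^2/N_0^2+4HD/N_1$, because $H\ge LD/N_1$. This proves both upper bounds of Theorem 3.

## B Proofs of the Lower Bounds

In all constructions, the oracle returns the subgradient of least norm. Gradients of $f$ are exact except where noise is specified.

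### B.1 Two Hard Chains

The next lemma uses the chain and hidden-direction techniques of [14, 2, 19], arranged to allow unbounded queries.

**Lemma 4** *For all positive integers $N,N'$, there are a dimension $d$ and random convex 2-Lipschitz functions $a,b,h:\mathbb R^d\to[0,\infty)$ that vanish at a common unit vector and have the following properties. Expectations and probabilities include the choice of the functions.*

*(i) If an algorithm makes at most $N$ subgradient calls to $h$ in expectation, then with probability at least $1/2$,*

$$h(\hat x)\ge\frac1{7\sqrt N}.$$

*(ii) If an algorithm makes at most $N$ proximal calls to $a$ and $N'$ to $b$ in expectation, then with probability at least $1/2$,*

$$a(\hat x)+b(\hat x)\ge\frac1{20N}.$$

*Proof.* Let $n=8N+2$, $\delta=1/(8n^2)$ and $\mathbb R^d=(\mathbb R^m)^n$. Let $v_i$ be supported on the $i$th factor, with independent uniform entries $\pm m^{-1/2}$. Put

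$$x^\circ=n^{-1/2}\sum_{i=1}^nv_i,\qquad p_j=n^{-1/2}\sum_{i\le j}(-1)^iv_i,$$

and define the affine pieces

$$A_j(x)=(-1)^j\langle p_j,x^\circ-x\rangle-j\delta,\qquad H_j(x)=\langle v_j,x^\circ-x\rangle-j\delta\qquad(1\le j\le n).$$

Each of $a,b,h$ is the maximum of $0$, $2\|x\|-2$ and a family of pieces. The families are the odd $A_j$'s for $a$, the even $A_j$'s for $b$, and all the $H_j$'s for $h$. These functions are 2-Lipschitz and vanish at $x^\circ$.

Piece $j$ depends only on $v_1,\dots,v_j$. We also set $A_0=0$. Three comparisons hold at any point $y$.

- If $\|y\|>3$, then $2\|y\|-2$ strictly exceeds every piece.
- If $|\langle v_i,y\rangle|\le\delta/4$ for all $i>t$, then $A_j(y)<A_t(y)$ for every $j>t$ of the same parity as $t$.
- If $|\langle v_i,y\rangle|\le\delta/4$ for all $i\ge t$, then $H_j(y)<H_t(y)$ for every $j>t$.

Stop the algorithm if it attempts more than $4N$ calls to $a$ or $h$, or more than $16N'$ calls to $b$. By Markov's inequality, this has probability at most $5/16$.

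Consider a simulated run of the stopped algorithm that uses truncated functions. The $i$th call to $h$ uses the pieces $j\le i$. The $i$th call to $a$ uses the pieces $j\le2i-1$. A call to $b$ after $i$ calls to $a$ uses the pieces $j\le2i$.

In this run, a query to $h$ with truncation level $t$ is determined before $v_t$ is used. A query to $a$ or $b$ with level $t$, and its proximal point, are determined before $v_{t+1}$ is used. The output is determined without $v_n$.

For any such point $y$ with $\|y\|\le3$ and any unused $v_i$, the conditional second moment of $\langle v_i,y\rangle$ is at most $9/m$. The number of these pairs is bounded independently of $m$. For large $m$, Chebyshev's inequality shows that all these inner products have absolute value at most $\delta/4$, with probability at least $15/16$.

On this event, the three comparisons show that the true and truncated functions agree near every query and proximal point. Their values and subdifferentials therefore agree. So do their proximal points, since a local minimizer of a convex function is global. The true stopped run thus equals the simulated one.

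If $\|\hat x\|>3$, both conclusions are immediate. Otherwise,

$$h(\hat x)\ge n^{-1/2}-\frac\delta4-n\delta\ge\frac1{2\sqrt n},$$

$$a(\hat x)+b(\hat x)\ge A_{n-1}(\hat x)+A_n(\hat x)\ge\frac1n-2n\delta\ge\frac1{2n}.$$

Since $n\le10N$, the lemma follows. ∎

### B.2 Randomized Algorithms

It suffices to bound $\mathcal E_{\rm rand}$ from below by each term separately. Unused functions are set to zero. We write $a_R(x)=R\,a(x/R)$, and similarly for $b$ and $h$.

*Subgradient terms.* Give each $k\in\mathcal S$ its own coordinates and an independent copy of $h$ with $N=N_k$. Set $r_k=\frac{G_k}2h_{D_k}$, where $\sum_kD_k^2=D^2$. Lemma 4(i) applies to each copy, since the other copies can be simulated. The expected error is at least

$$\sum_{k\in\mathcal S}\frac{G_kD_k}{28\sqrt{N_k}}.$$

Choosing $D_k\propto G_k/\sqrt{N_k}$ gives $D\sqrt V/28$.

*The terms $k\ge2$.* Give each $k\ge2$ its own coordinates and an independent pair $(a,b)$, with $N=N_k$ and $N'=N_{k-1}$. Add $\frac{G_k}4a_{D_k}$ to $r_k$, and add $\frac{G_k}4b_{D_k}$ to $r_{k-1}$.

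Each $r_k$ is then $G_k$-Lipschitz, and its oracle separates over the copies. Lemma 4(ii) gives expected error at least $\sum_{k\ge2}G_kD_k/(160N_k)$. Choosing $D_k\propto G_k/N_k$ gives

$$\frac D{160}\Big(\sum_{k\ge2}\frac{G_k^2}{N_k^2}\Big)^{1/2}.$$

*The term $k=1$.* If $K\ge2$, put $H=\min\{G_1,G-G_1\}$ and take

$$r_1=\frac H2a_D,\qquad r_k=\frac{HG_k}{2(G-G_1)}\,b_D\quad(k\ge2).$$

Lemma 4(ii), with $N=N_1$ and $N'=\sum_{k\ge2}N_k$, gives expected error at least $HD/(80N_1)$.

We can also use $f$ as the partner of $r_1$, by smoothing as in [7]. For any $H>0$, the envelope $\mathrm M^{2/L}_{Hb_D}$ is nonnegative and $L/2$-smooth. It lies below $Hb_D$ by at most $4H^2/L$, and one proximal call to $b$ determines its gradient. Take

$$r_1=Ha_D,\qquad f=\mathrm M^{2/L}_{Hb_D},\qquad H=\min\Big\{\frac{G_1}2,\frac{LD}{320N_1}\Big\}.$$

With probability at least $1/2$, the error is at least

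$$\frac{HD}{20N_1}-\frac{4H^2}L\ge\frac{HD}{40N_1}.$$

The two constructions together give a universal multiple of $\tilde G_1D/N_1$.

*Smoothness.* Take $f=\mathrm M^{2/L}_{Ha_D}+\mathrm M^{2/L}_{Hb_D}$, with $H=LD/(320N_0)$ and $N=N'=N_0$. With probability at least $1/2$, the error is at least

$$\frac{HD}{20N_0}-\frac{8H^2}L=\frac{LD^2}{12800N_0^2}.$$

*Noise.* Let $d=1$, $\theta=\sigma/(2\sqrt{N_0})$ and $\kappa=\theta/(LD+G)\le1$. Let $\psi(x)=x^2/(2D)$ for $|x|\le D$, and $\psi(x)=|x|-D/2$ otherwise. Take

$$f_\pm(x)=\frac{\kappa L}2x^2\mp\theta x,\qquad r_k=\kappa G_k\psi,$$

with Gaussian gradient noise of variance $\sigma^2$.

The minimizer is $\pm D$, and an output without the correct sign has error at least $\theta D/2$. Each gradient call contributes $1/(2N_0)$ to the Kullback–Leibler divergence between the two transcripts, so the total is at most $1/2$. By Pinsker's inequality, a uniformly random sign is missed with probability at least $1/4$. The expected error is at least $\theta D/8$.

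This proves the lower bound on $\mathcal E_{\rm rand}$.

### B.3 Deterministic Algorithms

The adversary below places the calls on a time line, and exploits the gaps between successive calls to each term. Calls to many terms may cluster at the same time. The following lemma controls such clusters at all scales simultaneously.

Let $\pi_1,\dots,\pi_K\in(0,1/2]$ sum to one. Let $N_k\ge1$ be real numbers, and put $\mu_k=\pi_k/N_k$. Given a sequence $k_1,\dots,k_n$ with $\sum_t\mu_{k_t}\le1$, place consecutive *slots* of lengths $\mu_{k_t}$ in $[0,1]$, starting at $0$. Let $s_t$ be the midpoint of slot $t$, and define

$$Q_k=\{s_t:k_t=k\}\cup\{2\}.$$

**Lemma 5** *There is a function $W\ge1$ on $[0,2]$, with $L^2$ norm at most a universal constant $C$, such that the functions*

$$\chi_k(\tau)=\min_{s\in Q_k}\Big|\int_\tau^sW\Big|$$

*satisfy*

$$\sum_k\pi_kN_k\chi_k(\tau)\ge\frac1{128}\qquad\text{for all }\tau\in[0,1].$$

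*Proof.* For a slot $t$ with $k_t=k$, define

$$\kappa_t(\tau)=\pi_k\big(N_k\max\{|\tau-s_t|,\mu_k/2\}\big)^{-1/2}\,\mathbf 1\{|\tau-s_t|\le1/N_k\}.$$

Let $Y=\sum_t\kappa_t$ and $W=(1+Y)^4$.

*The norm of $W$.* We have $\int\kappa_t\le4\mu_k$. Moreover, $\kappa_t$ is a positive mixture of indicators of intervals that contain slot $t$. Let $M$ be the uncentered Hardy–Littlewood maximal operator. For any $\varphi\ge0$,

$$\int\kappa_t\varphi\le4\mu_k\inf_{\text{slot }t}M\varphi\le4\int_{\text{slot }t}M\varphi.$$

The slots are disjoint, so $\int Y\varphi\le4\int_0^1M\varphi$. The maximal theorem [17] states that $M$ is bounded on $L^p(\mathbb R)$ for $1<p<\infty$. Taking $p=8/7$ and using duality shows that $\|Y\|_{L^8}$ is bounded by a universal constant. The same follows for $\|W\|_{L^2[0,2]}$.

*The pointwise bound.* Fix $\tau\in[0,1]$. Put $d_k=\operatorname{dist}(\tau,Q_k)$ and $\gamma_k=N_kd_k$. Since $W\ge1$, we have $\chi_k(\tau)\ge d_k$. If the indices with $\gamma_k\ge1/2$ have total $\pi$-weight at least $1/4$, we are done.

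Otherwise, note that at most one index has $d_k<\mu_k/2$, because the slots are disjoint. That index has weight at most $1/2$. Hence the set

$$\mathcal A=\{k:\ \mu_k/2\le d_k<1/(2N_k)\}$$

has weight at least $1/4$.

Order $\mathcal A$ by decreasing $d_k$. Put $\Delta_k=\pi_k/\sqrt{2\gamma_k}$, and let $Y_k$ be the sum of the $\Delta_j$'s up to and including $k$ in this order.

Suppose that $|\tau'-\tau|\le d_k$, and that $j$ is one of the indices in this sum. The point of $Q_j$ nearest to $\tau$ is a slot midpoint $s_t$, since $d_j<1/2$. Both $|\tau'-s_t|$ and $\mu_j/2$ are at most $2d_j<1/N_j$. Thus $\kappa_t(\tau')\ge\Delta_j$. Summing over $j$ gives $Y(\tau')\ge Y_k$, and hence

$$\chi_k(\tau)\ge d_k(1+Y_k)^4.$$

Now

$$\pi_k^3=2\,\big[\pi_k\gamma_k(1+Y_k)^4\big]\,\big[\Delta_k(1+Y_k)^{-2}\big]^2,$$

and

$$\sum_{k\in\mathcal A}\frac{\Delta_k}{(1+Y_k)^2}\le\int_0^\infty\frac{dy}{(1+y)^2}=1.$$

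Hölder's inequality therefore yields

$$\frac1{64}\le\Big(\sum_{k\in\mathcal A}\pi_k\Big)^3\le2\sum_{k\in\mathcal A}\pi_k\gamma_k(1+Y_k)^4\le2\sum_k\pi_kN_k\chi_k(\tau).\qquad∎$$

**Lemma 6** *Let $\pi_k$ and $N_k$ be as above, and suppose that $G_k\ge E\pi_kN_k$ for some $E>0$. Consider a deterministic algorithm whose numbers of calls $n_k$ always satisfy $\sum_k\pi_kn_k/N_k\le1$. In sufficiently high dimension, its worst-case error is at least $c_0ED$, where $c_0>0$ is universal. This holds even if $f=0$ and all terms provide proximal steps.*

*Proof.* By scaling, assume $D=\sqrt2$. Put $s_0=0$ and $X_0=0$.

When the algorithm makes its $t$th call, to term $k_t$ at the point $x_t$, append its slot. Choose a unit vector $v_t$ orthogonal to $x_1,\dots,x_t$ and to $v_1,\dots,v_{t-1}$. Set

$$X_t=X_{t-1}+\sqrt{s_t-s_{t-1}}\;v_t.$$

Answer the call using the function

$$G_{k_t}\operatorname{dist}\big(\cdot,\ \operatorname{conv}\{X_i:1\le i\le t,\ k_i=k_t\}\big).$$

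The number $n$ of calls is at most $1/\min_k\mu_k$, so finitely many dimensions suffice.

After the output $\hat x$ is produced, set $s_{n+1}=2$. Choose $v_{n+1}$ orthogonal to all queries, to $\hat x$ and to the previous $v_i$'s, and define $X_{n+1}$ in the same way. The final instance is

$$r_k=G_k\operatorname{dist}(\cdot,\mathcal C_k),\qquad\mathcal C_k=\operatorname{conv}\{X_t:s_t\in Q_k\}.$$

All these functions vanish at $x^*=X_{n+1}$, which has norm $\sqrt2$.

*Consistency.* Consider the orthogonal projection that removes the directions $v_{t+1},\dots,v_{n+1}$. It fixes $x_t$ and maps every later $X_i$ to $X_t$. It therefore maps $\mathcal C_{k_t}$ onto the smaller hull used at call $t$. Hence the nearest point to $x_t$ is the same in both hulls.

For a distance function, this nearest point determines the value, the least-norm subgradient and every proximal step at $x_t$. All answers are thus valid for the final instance.

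*The error.* Let $\xi$ be the projection of $\hat x$ onto $\operatorname{conv}\{X_0,\dots,X_{n+1}\}$. This set contains each $\mathcal C_k$, so $r_k(\xi)\le r_k(\hat x)$. Since $\hat x\perp v_{n+1}$, the preceding argument shows that $\xi=\sum_{t=0}^n\nu_tX_t$ for some probability vector $\nu$.

We have $\langle X_t,X_{t'}\rangle=\min\{s_t,s_{t'}\}$. Thus $X_t\mapsto\mathbf 1_{[0,s_t]}$ extends to a linear isometry into $L^2[0,2]$, and we identify vectors with their images.

The function $\chi_k$ of Lemma 5 vanishes on $Q_k$ and satisfies $|\chi_k'|\le W$ almost everywhere. For every $\zeta\in\mathcal C_k$,

$$C\,\|\xi-\zeta\|\ \ge\ \int_0^2\chi_k'\,(\xi-\zeta)\ =\ \sum_{t=0}^n\nu_t\chi_k(s_t).$$

Minimize over $\zeta$, multiply by $G_k$ and sum over $k$. Lemma 5 gives

$$\phi(\hat x)\ge\frac EC\sum_{t=0}^n\nu_t\sum_k\pi_kN_k\chi_k(s_t)\ge\frac E{128\,C}.\qquad∎$$

### B.4 Proofs of Theorem 3 and Corollary 1

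*Proof of Theorem 3.* The upper bounds were proved in Appendix A, and the randomized lower bound in Section B.2. Since $\mathcal E_{\rm det}\ge\mathcal E_{\rm rand}$, only the sum $\sum_k\tilde G_k/N_k$ remains. For $K=1$, it is already covered.

For $K\ge2$, put $e_k=G_k/N_k$, and let $k^*$ index the largest of these numbers. Decrease $e_{k^*}$, if necessary, so that it does not exceed the sum of the others. Let $E$ be the resulting total, and put $\pi_k=e_k/E$. Then every $\pi_k\le1/2$, and Lemma 6 gives

$$\mathcal E_{\rm det}\ge c_0D\sum_{k\ne k^*}\frac{G_k}{N_k}.$$

The missing term $\tilde G_{k^*}D/N_{k^*}$ is at most a universal multiple of $\mathcal E_{\rm rand}$. ∎

*Proof of Corollary 1.* For the upper bound, apply Theorem 1(a) with $L=\sigma=0$ and

$$N_k=\Big\lceil\frac{3GD}\epsilon+\frac{16G^2D^2}{K\epsilon^2}\Big\rceil.$$

For the lower bound, suppose that a deterministic algorithm makes at most $n$ calls in total. Apply Lemma 6 with $\pi_k=1/K$, $N_k=\max\{1,n/K\}$ and $E=G/N_k$. The error is at least $c_0GD/\max\{1,n/K\}$. For $\epsilon<c_0GD$, this forces $n\ge c_0KGD/\epsilon$.

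Next, take $r_k=\frac G{2K}h_D$ for every $k$. Lemma 4(i) gives error at least $GD/(28\sqrt n)$ on some instance, which forces $n\ge G^2D^2/(784\epsilon^2)$. ∎
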